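# A Moment Proof of the Rate for Quantile-Based Robust Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Qiu, Han, Liu and Caffo, which bounds the entrywise error of a quantile-based scatter matrix. We use their assumptions: stationary returns, polynomial $\phi$-mixing, and a density bounded below near the first quartile. The proof rests on one moment inequality for bounded U-statistics, obtained by conditioning and counting. It uses no martingale, coupling or outside concentration inequality, and no separate estimate of the bias. We recover the theorem with its constants and give an explicit sufficient sample size. The accompanying risk bound follows up to a factor of two, and with its stated constant when the eigenvalue floor is a positive constant and the rate tends to zero.

## 1 Introduction

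Minimum variance portfolios depend on a covariance matrix, which is hard to estimate from short, heavy-tailed and serially dependent records. Qiu, Han, Liu and Caffo [1] replaced it by a scatter matrix built from the $Q_n$ scale of [2], and combined this with the gross-exposure constraint of [3]. Their main result, [1, Theorem 4.3], bounds the entrywise estimation error at rate $\sqrt{(1+2C_\epsilon)\log d/T}$. Here $d$ is the number of assets, $T$ is the sample size, and $C_\epsilon$ bounds the sum of the $\phi$-mixing coefficients. Their risk bounds are deduced from it.

The difficulty is to show that a U-statistic of dependent data concentrates around the value it would estimate under independence. The usual route has two parts: a bound on the bias, and a bounded differences inequality for mixing sequences [4, 5, 6], which needs its own martingale or coupling argument. The two terms in the rate of [1] suggest this route. The version of [1] and its supplement available to us omits the proof, so our comparison is with this route. In the form given by [6], the inequality has $(1+2C_\epsilon)^2$ in the exponent, while the theorem requires the first power. The first power is known for sample means [7, Chapter 2]. For U-statistics, [8] assumed exponentially decaying dependence, and [9] treated degenerate kernels with a suitable orthogonal expansion.

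A different tradition derives tail bounds from products of the uncentered variables [10, 11, 12]. The closest work to ours is [13]. For a random walk on an expander, it bounds such a product in terms of the gaps between the sampled times, then averages by coupling the gaps with independent variables. More recently, [14] carried out the averaging through negative association. We take this plan from these papers. We adapt the product bound to pairs of $\phi$-mixing observations, and do the averaging by a direct count.

This has three benefits. First, one elementary computation replaces both the concentration inequality and the bias bound. Second, the factor $1+2C_\epsilon$ appears to the first power, so the theorem follows with its stated constants. Third, the requirement that $T$ be large becomes one explicit inequality.

## 2 Background

This section fixes notation and recalls the estimator of [1].

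### 2.1 Notation

We write $\|\mathbf v\|_q$ for the $\ell_q$ norm of a vector, $\|\mathbf M\|_{\max}$ for the largest absolute entry of a matrix, and $[n]:=\{1,\dots,n\}$. Throughout, $d,T\ge2$.

For a real stationary process $\{Z_t\}_{t\in\mathbb Z}$, let $\mathcal F_s$ be the $\sigma$-field generated by $\{Z_t\}_{t\le s}$. For $n\ge1$, the mixing coefficient is
$$\phi(n):=\sup|\mathbb P(A\mid B)-\mathbb P(A)|,$$
where $B\in\mathcal F_0$ has positive probability and $A$ is determined by $\{Z_t\}_{t\ge n}$. We set $\phi(0):=1$ and $\phi(\infty):=0$.

### 2.2 Quantile-based Portfolio Optimization

Let $\widetilde Z$ be an independent copy of $Z_1$, and put
$$G(u):=\mathbb P(|Z_1-\widetilde Z|\le u),\qquad \widehat G(u):=\binom T2^{-1}\sum_{1\le s<t\le T}\mathbb 1\{|Z_s-Z_t|\le u\}.$$
The population and sample scales are the first quartiles
$$\sigma(Z):=\inf\{u:G(u)\ge1/4\},\qquad \widehat\sigma(Z):=\inf\{u:\widehat G(u)\ge1/4\}.$$

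Let $\{\boldsymbol X_t\}_{t\in\mathbb Z}$ be a stationary process of returns in $\mathbb R^d$, with coordinate series $X_1,\dots,X_d$. The scatter matrix $\mathbf R$, written $\mathbf R^{\mathrm Q}$ in [1], has entries
$$\mathbf R_{jj}:=\sigma(X_j)^2,\qquad \mathbf R_{jk}:=\tfrac14\big[\sigma(X_j+X_k)^2-\sigma(X_j-X_k)^2\big]\quad(j\ne k).\tag{2.1}$$
Replacing $\sigma$ by $\widehat\sigma$ gives the estimator $\widehat{\mathbf R}$.

Let $S_\lambda$ be the set of symmetric matrices with spectrum in $[\lambda_{\min},\lambda_{\max}]$, and let $\widetilde{\mathbf R}$ be any point of $S_\lambda$ nearest to $\widehat{\mathbf R}$ in $\|\cdot\|_{\max}$. The oracle portfolio $\mathbf w$ and the estimated portfolio $\widetilde{\mathbf w}$ minimize $\mathbf u^{\mathsf T}\mathbf R\mathbf u$ and $\mathbf u^{\mathsf T}\widetilde{\mathbf R}\mathbf u$, respectively, subject to $\mathbf 1^{\mathsf T}\mathbf u=1$ and $\|\mathbf u\|_1\le c$. Here $c\ge1$. The excess risk is
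$$\mathcal E:=\widetilde{\mathbf w}^{\mathsf T}\mathbf R\widetilde{\mathbf w}-\mathbf w^{\mathsf T}\mathbf R\mathbf w\ge0.$$

## 3 Method

This section states the inequality on which the proof rests. All proofs are in Section 5.

**Lemma 3.1.** *Let $\{Z_t\}$ be a real stationary process with marginal law $\mu$ and $\sum_{n\ge1}\phi(n)\le C<\infty$. Let $h:\mathbb R^2\to[0,1]$ be symmetric and measurable, and put*
$$K:=1+2C,\qquad p:=\iint h\,d\mu\,d\mu,\qquad U:=\binom T2^{-1}\sum_{1\le s<t\le T}h(Z_s,Z_t).$$
*Then, for every integer $m\ge1$,*
$$(\mathbb EU^m)^{1/m}\le p+\frac{2mK}{T}.\tag{3.1}$$
*Consequently, whenever $0<x\le q-p$,*
$$\mathbb P(U\ge q)\le\sqrt e\,\exp\Big(-\frac{Tx^2}{8qK}\Big).\tag{3.2}$$

**Remark 3.2.** We do not center $U$. Every factor in the expansion of its $m$-th power is then nonnegative, so the observations can be integrated out one at a time. Each costs $\phi$ of its distance to the preceding observation. Among $2m$ uniformly chosen times, this cost averages to order $mK/T$. Since (3.1) compares $U$ directly with $p$, the bias is already included.

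## 4 Theoretical Properties

We now apply Lemma 3.1 to the scatter matrix. The two theorems below carry the same numbers as their counterparts in [1].

**Definition 4.1.** Let $\mathcal Z$ consist of the $d^2$ scalar series $X_j$ for $j\in[d]$, and $X_j+X_k$ and $X_j-X_k$ for $j<k$. Put $\sigma_{\max}:=\max_{Z\in\mathcal Z}\sigma(Z)$.

The assumptions are those of [1].

**Condition 1.** For some $\epsilon>0$, every series in $\mathcal Z$ satisfies $\phi(n)\le n^{-1-\epsilon}$ for all $n\ge1$.

**Condition 2.** For some $\kappa,\eta>0$, every series in $\mathcal Z$ satisfies $G'(u)\ge\eta$ whenever $|u-\sigma(Z)|\le\kappa$.

From here on, $C_\epsilon:=\sum_{n\ge1}n^{-1-\epsilon}$ and $K:=1+2C_\epsilon$. We first treat a single series.

**Lemma 4.2.** *Assume Conditions 1 and 2. Let $Z\in\mathcal Z$ have scales $\sigma$ and $\widehat\sigma$, and let $0<b\le\kappa/6$. With probability at least $1-2\sqrt e\exp\{-T\eta^2b^2/(2K)\}$,*
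$$-2\sigma b\le\widehat\sigma^2-\sigma^2\le\big(2\sqrt3+3b/\kappa\big)\sigma b.\tag{4.1}$$

For $\alpha\in(0,1)$, define
$$a:=\frac1\eta\sqrt{\frac{4K\log(d/\alpha)}{T}},\qquad \rho_T:=4\sigma_{\max}a.$$
In this notation, the rate in [1, equation (4.3)] is
$$r_T=\max\Big\{2\Big(a+\frac{4C_\epsilon}{\eta T}\Big)^2,\ 4\sigma_{\max}\Big(a+\frac{4C_\epsilon}{\eta T}\Big)\Big\}\ \ge\ \rho_T.$$

**Theorem 4.3.** *Let $\{\boldsymbol X_t\}$ be stationary and satisfy Conditions 1 and 2. Let $\alpha\in(0,1)$, and suppose*
$$T\ge\frac{144\,(1+2C_\epsilon)\log(d/\alpha)}{\eta^2\kappa^2}.\tag{4.2}$$
*Then, with probability at least $1-4\alpha^2$,*
$$\|\widehat{\mathbf R}-\mathbf R\|_{\max}\le\rho_T\le r_T.$$
*If $\mathbf R\in S_\lambda$, then on the same event $\|\widetilde{\mathbf R}-\mathbf R\|_{\max}\le2\rho_T\le2r_T$.*

This contains [1, Theorem 4.3] in full, for the following reasons.

1. If $\log d/T\to0$, then (4.2) holds for all large $T$. This remains true if $\epsilon$ varies with $C_\epsilon=o(T/\log d)$, as the discussion in [1] allows.
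2. The failure probability is $4\alpha^2$ in place of $8\alpha^2$.
3. The bound $\rho_T$ is $r_T$ with the squared branch and the term $4C_\epsilon/(\eta T)$ removed.

We turn to the risk. [1, Theorem 4.4] states $\mathcal E\le2c^2r_T$, which we read as holding with probability at least $1-8\alpha^2$. It is presented there as a combination of their Lemma 4.1 and Theorem 4.3, but that combination gives $4c^2r_T$. Part (a) below is this direct consequence. Part (b) recovers the stated constant by a further argument.

**Theorem 4.4.** *Assume the hypotheses of Theorem 4.3, and let $\mathbf R\in S_\lambda$.*

*(a) With probability at least $1-4\alpha^2$, we have $\mathcal E\le4c^2\rho_T$.*

*(b) Suppose also that $\lambda_{\min}>0$, $a\le10^{-3}\kappa$ and $\rho_T\le10^{-6}\alpha^7\lambda_{\min}$. Then, with probability at least $1-8\alpha^2$, we have $\mathcal E\le2c^2\rho_T\le2c^2r_T$.*

A positive $\lambda_{\min}$ is the choice prescribed in [1, Remark 3.2]. For fixed $\alpha,\kappa$ and $\lambda_{\min}>0$, the conditions of (b) hold for all large $T$ if $r_T\to0$, since $\sigma_{\max}\ge\kappa$ (see Section 5.2). This is the regime in which the bound asserts convergence of the risk. Outside the conditions of (b), we claim only (a).

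## 5 Proofs

Sections 5.1 and 5.2 form the whole proof of the main theorem. Section 5.3 concerns only the risk.

### 5.1 Proof of Lemma 3.1

Mixing is used in one way. If $s\le t$, $Y$ is a real $\mathcal F_s$-measurable variable, and $f:\mathbb R^2\to[0,1]$ is measurable, then
$$\mathbb E[f(Y,Z_t)\mid\mathcal F_s]\le\int f(Y,z)\,d\mu(z)+\phi(t-s)\quad\text{a.s.}\tag{5.1}$$
This is trivial for $s=t$. For $s<t$, let $\nu$ be the conditional law of $Z_t$ given $\mathcal F_s$. The definition of $\phi$ gives $\nu(A)\le\mu(A)+\phi(t-s)$ almost surely for each Borel set $A$. This holds simultaneously on a countable generating algebra, and hence on all Borel sets by the monotone class theorem. Integrating over the level sets of $f(Y,\cdot)$ gives (5.1).

Put $V:=T^{-2}\sum_{s,t\in[T]}h(Z_s,Z_t)$, so that
$$\mathbb EV^m=T^{-2m}\sum_{\mathbf t\in[T]^{2m}}\mathbb E\prod_{i=1}^mh(Z_{t_{2i-1}},Z_{t_{2i}}).$$
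Given $\mathbf t$, order the labels $j\in[2m]$ by their times $t_j$, putting the smaller label first in a tie. Let $\pi(j)$ be the label just before $j$, and let $n_j:=t_j-t_{\pi(j)}$. For the first label, set $n_j:=\infty$.

**Step 1: conditioning.** We claim that
$$\mathbb E\prod_{i=1}^mh(Z_{t_{2i-1}},Z_{t_{2i}})\le\prod_{i=1}^m\big(p+\phi(n_{2i-1})+\phi(n_{2i})\big).\tag{5.2}$$
Let $g(y):=\int h(y,z)\,d\mu(z)$, and remove the labels from last to first. When $j$ is the last remaining label, it occurs in exactly one factor. The other factors are nonnegative and $\mathcal F_{t_{\pi(j)}}$-measurable. So we may condition on $\mathcal F_{t_{\pi(j)}}$ and apply (5.1) to that one factor.

For a pair of labels $j,l$ sharing a factor, with $j$ the later one, the two removals act as
$$h(Z_{t_l},Z_{t_j})\ \longrightarrow\ g(Z_{t_l})+\phi(n_j)\ \longrightarrow\ p+\phi(n_l)+\phi(n_j).$$
Neither replacement decreases the expectation of the product. When only the first label remains, all other factors are constants and the replacement is an equality. This proves (5.2).

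**Step 2: counting.** We claim that, for every $J\subseteq[2m]$,
$$T^{-2m}\sum_{\mathbf t}\prod_{j\in J}\phi(n_j)\le\prod_{j\in J}\beta_j,\qquad \beta_j:=\frac{j-1+(2m-1)C}{T}.\tag{5.3}$$
Tuples whose first label lies in $J$ contribute zero. Any other tuple is determined by the times $t_j$ for $j\notin J$ and the pairs $(\pi(j),n_j)$ for $j\in J$, because following predecessors always leads out of $J$. We may therefore bound the sum by summing over these data freely.

Each $j\notin J$ contributes a factor $T$. For $j\in J$ there are $2m-1$ choices of $\pi(j)$, and $n_j=0$ is possible only if $\pi(j)<j$. Summing $\phi(n_j)$ over these pairs gives at most $j-1+(2m-1)C=T\beta_j$. This proves (5.3).

**Step 3: conclusion.** Expand the right side of (5.2) and apply (5.3) to each term. The inequality of arithmetic and geometric means then gives
$$\mathbb EV^m\le\prod_{i=1}^m(p+\beta_{2i-1}+\beta_{2i})\le\Big(p+\frac1m\sum_{j=1}^{2m}\beta_j\Big)^m=\Big(p+\frac{(2m-1)K}{T}\Big)^m.$$
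We have $V\ge(1-1/T)U\ge U-1/T$ and $K\ge1$, so Minkowski's inequality gives (3.1).

For (3.2), take $m:=\lfloor Tx/(4K)\rfloor$, so that $p+2mK/T\le q-x/2$. By Markov's inequality, or trivially if $m=0$,
$$\mathbb P(U\ge q)\le\Big(1-\frac{x}{2q}\Big)^m\le\exp\Big(\frac{x}{2q}-\frac{Tx^2}{8qK}\Big).$$
Since $x\le q$, this proves (3.2). ∎

### 5.2 Proofs of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2.** We use the classical inversion of a sample quantile [15, Section 2.3]. Condition 2 makes $G$ continuous at $\sigma$, so $G(\sigma)=1/4$. It also forces $\sigma\ge\kappa$, because $G$ vanishes on the negative axis. Apply (3.2) twice.

- If $\widehat\sigma\le\sigma-b$, then $U\ge1/4$ for the kernel $\mathbb 1\{|y-z|\le\sigma-b\}$. This kernel has $p\le1/4-\eta b$. Take $q=1/4$ and $x=\eta b$.
- If $\widehat\sigma>\sigma+\sqrt3b$, then $U\ge3/4$ for the kernel $\mathbb 1\{|y-z|>\sigma+\sqrt3b\}$. This kernel has $p\le3/4-\sqrt3\eta b$. Take $q=3/4$ and $x=\sqrt3\eta b$.

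Each event has probability at most $\sqrt e\exp\{-T\eta^2b^2/(2K)\}$. Outside both, $0\le\sigma-b<\widehat\sigma\le\sigma+\sqrt3b$. Squaring and using $\sigma\ge\kappa$ gives (4.1). ∎

**Proof of Theorem 4.3.** Inequality (4.2) says that $a\le\kappa/6$. Apply Lemma 4.2 with $b=a$ to each of the $d^2$ series. Since $T\eta^2a^2/(2K)=2\log(d/\alpha)$, the total failure probability is at most $2\sqrt e\,\alpha^2\le4\alpha^2$.

On the remaining event, the inequality $2\sqrt3+1/2<4$ gives
$$|\widehat\sigma(Z)^2-\sigma(Z)^2|\le4\sigma_{\max}a=\rho_T\qquad\text{for all }Z\in\mathcal Z.$$
By (2.1), $\|\widehat{\mathbf R}-\mathbf R\|_{\max}\le\rho_T$. If $\mathbf R\in S_\lambda$, the definition of $\widetilde{\mathbf R}$ gives
$$\|\widetilde{\mathbf R}-\widehat{\mathbf R}\|_{\max}\le\|\mathbf R-\widehat{\mathbf R}\|_{\max},\tag{5.4}$$
and the triangle inequality finishes the proof. ∎

### 5.3 Proof of Theorem 4.4

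We work on the event of the preceding proof. Put $\boldsymbol\Delta:=\mathbf R-\widetilde{\mathbf R}$ and $\mathbf v:=\widetilde{\mathbf w}-\mathbf w$, so that $\|\boldsymbol\Delta\|_{\max}\le2\rho_T$.

**Part (a).** As in [3] and [1, Lemma 4.1], the optimality of $\widetilde{\mathbf w}$ gives
$$\mathcal E\le\widetilde{\mathbf w}^{\mathsf T}\boldsymbol\Delta\widetilde{\mathbf w}-\mathbf w^{\mathsf T}\boldsymbol\Delta\mathbf w=\mathbf v^{\mathsf T}\boldsymbol\Delta(\widetilde{\mathbf w}+\mathbf w).\tag{5.5}$$
The middle expression is at most $2c^2\|\boldsymbol\Delta\|_{\max}\le4c^2\rho_T$.

**Part (b).** The feasible set is convex, so the optimality of $\mathbf w$ gives $\mathbf v^{\mathsf T}\mathbf R\mathbf w\ge0$. Hence $\mathcal E\ge\mathbf v^{\mathsf T}\mathbf R\mathbf v\ge\lambda_{\min}\|\mathbf v\|_2^2$. By (a),
$$\|\mathbf v\|_2\le2c\sqrt{\rho_T/\lambda_{\min}}\le0.002\,c\,\alpha^{7/2}.$$
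If $d\le\alpha^{-7}$, then (5.5) gives $\mathcal E\le4c\rho_T\sqrt d\,\|\mathbf v\|_2\le0.008c^2\rho_T$, and we are done.

Suppose $d>\alpha^{-7}$. Apply Lemma 4.2 again, now with $b=3a/4$ and only to the $d$ coordinate series. This adds at most $2\sqrt e\,d(\alpha/d)^{9/8}\le2\sqrt e\,\alpha^2$ to the failure probability. The total is at most $4\sqrt e\,\alpha^2\le8\alpha^2$.

For $b\le a\le10^{-3}\kappa$, (4.1) places $\widehat\sigma^2-\sigma^2$ between $-0.5(b/a)\rho_T$ and $0.867(b/a)\rho_T$. Therefore
$$|\widehat{\mathbf R}_{jj}-\mathbf R_{jj}|\le\tfrac34(0.867)\rho_T\le0.651\rho_T,$$
$$|\widehat{\mathbf R}_{jk}-\mathbf R_{jk}|\le\tfrac14(0.867+0.5)\rho_T\le0.342\rho_T\qquad(j\ne k).$$
By (5.4), the off-diagonal entries of $\boldsymbol\Delta$ are at most $(0.651+0.342)\rho_T=0.993\rho_T$ in absolute value. Separating the diagonal in (5.5), we obtain
$$\mathcal E\le1.986c^2\rho_T+2\rho_T\sum_j|\widetilde w_j^2-w_j^2|\le1.986c^2\rho_T+4c\rho_T\|\mathbf v\|_2\le2c^2\rho_T.\qquad∎$$

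## 6 Discussion

Under the conditions of [1], the rate for the quantile-based scatter matrix follows from a single moment bound and a union bound. The factor $1+2C_\epsilon$ comes from the count in Step 2: the $1$ accounts for coinciding times, and the $2C_\epsilon$ for distinct ones.

The proof uses Condition 1 only through the sum of the mixing coefficients. The results therefore hold, with $C$ in place of $C_\epsilon$, whenever every series in $\mathcal Z$ satisfies $\sum_{n\ge1}\phi(n)\le C$.

The method treats the two tails differently, because the complementary kernel has mean near $3/4$ rather than $1/4$. This produces the factor $\sqrt3$ in Lemma 4.2. The constant in the main theorem absorbs that factor directly, while the risk bound needs the extra argument and conditions of Theorem 4.4(b).
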